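\documentclass[11pt,fleqn]{article}
\usepackage{fullpage,amsthm,amssymb,amsmath}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}

\newcommand{\eps}{\varepsilon}
\newcommand{\tO}{\tilde O}
\newcommand{\EX}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\calC}{\mathcal C}
\newcommand{\calD}{\mathcal D}
\newcommand{\calE}{\mathcal E}
\newcommand{\calK}{\mathcal K}
\newcommand{\calP}{\mathcal P}
\newcommand{\sd}{\mathbin{\triangle}}
\newcommand{\ip}[1]{\langle #1\rangle}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\opt}{opt}

\title{The Sketching Complexity of Minimum Cuts Between Vertex Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Andoni, Krauthgamer and Woodruff showed that a graph on $n$ vertices can be
compressed to $\tO(n/\eps)$ bits so that each fixed cut can still be estimated
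within factor $1+\eps$, whereas preserving all cuts at once costs
$\Omega(n/\eps^2)$ bits for $\eps>1/\sqrt n$. We determine how much of this
saving survives when a query may leave vertices unassigned. Such a query
consists of two disjoint sets $S,T$ and asks for the value of a minimum cut
separating them. The sketch must answer each fixed query with probability $2/3$.

For simple unweighted graphs, we prove that the optimal sketch size is
\[
  \tilde\Theta\big(\min\{\,n/\eps^2,\ n^{7/5}/\eps^{4/5},\ n^2\,\}\big)\quad\text{bits}.
\]
Thus, up to polylogarithmic factors, storing a cut sparsifier is optimal for
$\eps\ge n^{-1/3}$ and storing the whole graph is optimal for
$\eps\le n^{-3/4}$. In between, both are beaten by a new sketch, whose
estimation procedure takes exponential time. We also show that this
intermediate regime disappears if edges may have integer weights up to $n$, or
if the answer must exhibit a near-minimum cut. In both cases the optimal size is
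$\tilde\Theta(\min\{n/\eps^2,n^2\})$.
\end{abstract}

\section{Introduction}

The cut sparsifiers of Bencz\'ur and Karger \cite{BK96} describe all cuts of an
$n$-vertex graph, within factor $1+\eps$, in $\tO(n/\eps^2)$ bits. Andoni,
Krauthgamer and Woodruff \cite{AKW14} proved that for $\eps>1/\sqrt n$ no data
structure with this ``for all'' guarantee is substantially smaller, even for
simple graphs (see also \cite{ACK16,CKST19}). They also discovered that
$\tilde\Theta(n/\eps)$ bits is the right size under the weaker ``for each''
guarantee, where every fixed cut has to be estimated correctly with good
probability. Their upper bound has since been extended to Laplacian quadratic
forms \cite{JS18}, to insertion-only streams \cite{DGL25}, and to dynamic
streams \cite{LNShW26}.

The application given in \cite{AKW14} is an optimization problem, the global
minimum cut. It works because a graph has only polynomially many near-minimum
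cuts, and a ``for each'' sketch can evaluate them all. The minimum cut between
two given \emph{sets} of vertices, or equivalently the maximum flow between
them, is the next problem to consider. Both of its extreme cases are cheap. If
the sets cover the graph, we have an ordinary cut query. If they are
singletons, a Gomory--Hu tree \cite{GH61} gives exact answers with $\tO(n)$
bits. For general sets there can be exponentially many near-minimum cuts, so the
upper bound of \cite{AKW14} does not apply. Their ``for all'' lower bound does
not apply either, since it extracts exponentially many estimates from the
sketch, and here we ask for a single number.

As far as we know, the best bounds for these queries were the two inherited
ones, $\Omega(n/\eps)$ (for $\eps\ge 2/n$) and $\tO(n/\eps^2)$. Sketches that
answer them exactly, for subsets of a terminal set, were studied by Assadi,
Khanna, Li and Tannen \cite{AKLT15}. We close the gap for all $n$ and $\eps$,
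up to polylogarithmic factors.

\subsection{Our Contribution}

Let $G$ be an undirected graph on vertex set $V$, and let $w_G(X)$ be the total
weight of the edges leaving $X\subseteq V$. A \emph{query} is a pair $(S,T)$ of
disjoint subsets of $V$. The vertices outside $S\cup T$ are \emph{free}, a cut
$X$ is \emph{feasible} if $S\subseteq X\subseteq V\setminus T$, and
\[
  \lambda_G(S,T):=\min\{w_G(X): X\text{ is feasible}\}.
\]
An \emph{$\eps$-sketch} for a class of graphs consists of randomized sketching
and estimation algorithms with the following property. For each graph $G$ in
the class and each query, the estimate computed from the query and the sketch
of $G$ lies in $(1\pm\eps)\lambda_G(S,T)$ with probability at least $2/3$. Size
is measured in bits, in the worst case, and running time is not restricted.
\emph{Simple} graphs are unweighted and have no parallel edges. Throughout,
$n\ge2$, $0<\eps\le1/2$, and
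\[
  D(n,\eps):=\min\{\eps^{-2},\ n^{2/5}\eps^{-4/5},\ n\}.
\]

\paragraph{Lower Bound.}
Every $\eps$-sketch for simple graphs needs
$\Omega(nD(n,\eps)/\log^{O(1)}(1/\eps))$ bits (Theorem~\ref{thm:simpleLB}).
For $\eps\ge n^{-1/3}$, one minimum-cut value is therefore essentially as
expensive as all cuts together. With integer weights up to $n$ this remains
true for every $\eps$ (Theorem~\ref{thm:weightedLB}).

\paragraph{Upper Bound.}
Simple graphs have $\eps$-sketches of size $\tO(nD(n,\eps))$
(Theorem~\ref{thm:upper}), so the lower bound is tight in each of its three
regimes. For example, at $\eps=1/\sqrt n$ the optimal sizes for one cut, for
one minimum cut between sets, and for all cuts are respectively
\[
  \tilde\Theta(n^{3/2}),\qquad \tilde\Theta(n^{9/5}),\qquad \tilde\Theta(n^2).
\]
Our sketch estimates the optimum without locating it. This is unavoidable: at
the same accuracy, reporting a near-minimum feasible cut requires
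$\tilde\Omega(n^2)$ bits (Theorem~\ref{thm:searchLB}).

\subsection{Techniques}

\paragraph{Lower Bound.}
Consider a dense bipartite graph with $d$ vertices on each side. If the query
assigns the right side, every left vertex joins the majority of its neighbors,
and typically gains about $\sqrt d$ by doing so. The total gain is visible at
accuracy $1/\sqrt d$. However, it is a sum over vertices, and a sketch can
estimate it by storing a few neighborhoods. To prevent this we tie the left
vertices into groups that are chosen by the query and have to move together.
The gain of a group is the absolute value of a sum of signs, which is
correlated with their product. This leads to a variant of Boolean Hidden
Hypermatching \cite{GKK07,VY11}. We store the signs as Hadamard coefficients,
an idea used for other sketching problems in \cite{LWW20,CLL24}.

A query cannot add edges, so the means of forming any grouping must already be
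present in the graph. We include a permutation network, which the query
programs by assigning its unused parts half to $S$ and half to $T$. In a simple
graph, each node of the network has to be replaced by about $\sqrt d$ vertices
to be strong enough. Two devices pay for these vertices. First, many bipartite
graphs share one network. Second, each input of the network serves $t$ left
vertices. The network then has about $d^{3/2}/t$ vertices, and the accuracy
needed is $1/\sqrt{td}$. The constraints $d^{3/2}/t\le n$ and
$td\le\eps^{-2}$ allow $d=n^{2/5}\eps^{-4/5}$ bits per vertex.

\paragraph{Upper Bound.}
With $s$ bits per vertex, a sparsifier has relative error about $1/\sqrt s$.
For $s\ge n^{2/3}$ we reduce this to about $\sqrt n/s^{5/4}$. As in
\cite{AKW14,RSW18}, we use the sparsifier to find out what near-minimum cuts
look like. We split the candidate cuts into $\exp(\tO(n/\sqrt s))$ classes by
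short fingerprints, in the spirit of the graph container method \cite{KW82}.
Within a class, submodularity shows that the undecided vertices of high degree
have few edges to the set on which any two members differ.

For each class we estimate one member with the degree-based estimator of
\cite{AKW14}, and then estimate how much can be gained by moving away from it.
The gain depends on an unknown number at each undecided vertex, and a sample of
complete neighborhoods reveals only some of these numbers. Vertex sampling is
familiar from dense graph problems \cite{GGR98}, but we do not solve the
problem on the sample. Instead we choose \emph{any} numbers, for all undecided
vertices, that reproduce the statistics of the sample. An exchange argument
shows that they give nearly the right optimum, although the individual numbers
and the optimal cut may be wrong.

\section{Lower Bounds}

The bounds in this section hold even if the sketching and estimation algorithms
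share randomness.

\begin{theorem}\label{thm:simpleLB}
Every $\eps$-sketch for simple $n$-vertex graphs has size
$\Omega(nD(n,\eps)/\log^{O(1)}(1/\eps))$.
\end{theorem}

\begin{theorem}\label{thm:weightedLB}
Every $\eps$-sketch for $n$-vertex graphs with edge weights in $\{1,\dots,n\}$
has size $\Omega(\min\{n/\eps^2,n^2\}/\log^{O(1)}(1/\eps))$.
\end{theorem}

\begin{theorem}\label{thm:searchLB}
Suppose that from a sketch of a simple $n$-vertex graph $G$ one can compute,
for each query $(S,T)$ with probability $2/3$, a feasible cut of value at most
$(1+\eps)\lambda_G(S,T)$. Then the sketch has size
$\Omega(\min\{n/\eps^2,n^2\}/\log^{O(1)}(1/\eps))$.
\end{theorem}

\subsection{Sketch-size lower bound}\label{sec:reduction}

We reduce from the following problem, which is analyzed in
Section~\ref{sec:CC}.

\begin{theorem}\label{thm:CC}
Let $m$ be sufficiently large, let $\ell$ be the least integer with
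$\ell\ge15\ln m$ and $\ell\equiv2\pmod 4$, and let
$r:=\lfloor m/(16\ell)\rfloor$. Choose independently and uniformly strings
$Z^1,\dots,Z^J\in\{\pm1\}^m$, an index $j\in[J]$, a sign $b$, and a sequence
$I_1,\dots,I_r$ of disjoint $\ell$-subsets of $[m]$. Alice receives the
strings. Bob receives $j$, the sets, and the labels
\[
  \omega_g:=b\,\chi_g\quad(g\in[r]),\qquad\text{where }
  \chi_g:=\prod_{i\in I_g}Z^j_i .
\]
If Bob can output $b$ with probability $3/4$ after one message from Alice, then
this message has $\Omega(Jm)$ bits.
\end{theorem}

The reduction yields the next lemma.

\begin{lemma}\label{lem:param}
There is a constant $C$ such that the following holds. Let $d$ and $t$ be
powers of two, with $d$ sufficiently large and $2\le t\le\sqrt d$. If
\[
  \eps\le \frac1{\sqrt{td}\,\log^Cd}\qquad\text{and}\qquad
  n\ge \frac{d^{3/2}}t\log^Cd,
\]
then every $\eps$-sketch for simple $n$-vertex graphs has size at least
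$nd/\log^Cd$.
\end{lemma}

We first derive Theorem~\ref{thm:simpleLB}. Write $D=D(n,\eps)$. If $D$ is
below a suitable constant, we only need the bound $\Omega(n)$. It follows from
the indexing problem, by taking $G$ to be a subgraph of a fixed matching.
Otherwise, let $d$ be the largest power of two not exceeding
$D/(4\log^{3C}D)$, and let $t$ be the least power of two that is at least
$\max\{2,d^{3/2}\log^Cd/n\}$. Since $D\le n$, we have $t\le\sqrt d$. Since
$\max\{D,D^{5/2}/n\}\le\eps^{-2}$, we have
\[
  td\log^{2C}d\le2\max\{d,d^{5/2}/n\}\log^{3C}d\le\eps^{-2}.
\]
So the lemma applies, and the theorem follows because
$\log D\le2\log(1/\eps)$.

We now prove Lemma~\ref{lem:param}. For the rest of Section 2, $\tO(\cdot)$
hides powers of $\log d$ only. Set
\[
  m:=d/t,\qquad L:=\lceil\ln d\rceil,\qquad K:=L^3,\qquad F:=KL\sqrt d,\qquad
  a:=2\lceil\ell F\rceil,\qquad k:=\lceil\sqrt d/t\rceil,
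\]
with $\ell$ and $r$ as in Theorem~\ref{thm:CC}. Note that $m\ge\sqrt d$ and
$\ell=\Theta(L)$.

\paragraph{Cells.}
Let $x$ range over the $t-1$ nonconstant rows of the Sylvester--Hadamard matrix
of order $t$, and let $y$ range over all rows of the one of order $d$. A
\emph{cell} stores independent uniform signs $Z_{xy}$. Form the $t\times d$
matrix
\[
  \widetilde W:=\frac K{\sqrt{td}}\sum_{x,y}Z_{xy}\,xy^\top,
\]
and obtain $W$ by rounding its entries to neighboring integers, independently
and without bias. Put $U_x:=\{u\in[t]:x_u=1\}$.

\begin{claim}\label{cl:cell}
Fix $x,y$ and let $f:=Wy$. With probability $1-e^{-\Omega(L^2)}$,
\[
  \max_{u,v}|W_{uv}|\le KL,\qquad \max_u|f_u|\le F,\qquad
  \Big|\sum_{u\in U_x}f_u-\tfrac K2\sqrt{td}\,Z_{xy}\Big|\le L\sqrt{td}.
\]
\end{claim}
\begin{proof}
Each entry of $\widetilde W$ is $K/\sqrt{td}$ times a sum of fewer than $td$
independent signs. By orthogonality, $(\widetilde Wy)_u$ is $K\sqrt{d/t}$ times
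a sum of $t-1$ independent signs. The indicator of $U_x$ is $(\mathbf1+x)/2$,
so $\sum_{u\in U_x}(\widetilde Wy)_u=\frac K2\sqrt{td}\,Z_{xy}$. Rounding adds
to these three quantities at most $1$, $d$ and $td$ independent centered terms,
respectively, each bounded by $1$. Now use Hoeffding's inequality and a union
bound.
\end{proof}

If the first inequality fails in some cell, Alice replaces its matrix by zero.

\paragraph{Alice's graph.}
A \emph{block} consists of $m$ cells and a common set of \emph{column
vertices}, namely $KL$ vertices labeled $(v,\sigma)$ for each $v\in[d]$ and
$\sigma\in\{\pm1\}$. Each cell has $t$ \emph{row vertices}. For every $v$, row
$u$ is adjacent to $|W_{uv}|$ of the vertices labeled
$(v,\operatorname{sign}W_{uv})$. Each row also has a \emph{twin}, which is not
adjacent to any column vertex.

A \emph{router} is a graph with $O(m\log m)$ nodes and edges, including input
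nodes $1,\dots,m$, that has the following property. For all disjoint
$\ell$-sets $I_1,\dots,I_r\subseteq[m]$ there are disjoint, pairwise
nonadjacent, connected node sets $C_1,\dots,C_r$ such that the inputs in $C_g$
are exactly $I_g$. To construct one, recall that the Bene\v s network has
$O(m\log m)$ nodes and edges, and realizes every bijection from its $m$ inputs
to its $m$ outputs by node-disjoint paths \cite[Section 3.2]{Lei92}. Add a path
through the outputs, and route each $I_g$ to $\ell$ consecutive outputs. This
gives disjoint connected subgraphs, and subdividing every edge of the graph
makes them nonadjacent.

A \emph{unit} consists of $k$ blocks and one router. Each router node is
replaced by a \emph{cloud} of $a$ vertices, divided into two fixed halves, and
each router edge is replaced by a complete bipartite graph. In every block, the
rows of cell $i$ and their twins are joined to the entire cloud of input $i$.
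A unit is a simple graph with
\[
  \tO(kd+ma)=\tO(kd)=\tO(d^{3/2}/t)
\]
vertices. Let $G$ consist of as many disjoint units as fit in $n$ vertices,
padded with isolated vertices. For large enough $C$ at least one unit fits.

An index $j\in[J]$ names a block and a pair $(x,y)$, and Alice uses $Z^j_i$ as
the sign $Z_{xy}$ of cell $i$ in that block. A unit stores
$km(t-1)d\ge kd^2/2$ signs, so
\begin{equation}\label{eq:Jm}
  Jm\ge nd/\log^{O(1)}d .
\end{equation}
Alice sends $O(1)$ independent sketches of $G$, so that the median answer to a
query is correct with probability $0.99$.

\paragraph{Bob's queries.}
Let $j$ select a block and a pair $(x,y)$. With probability $1-o(1)$,
Claim~\ref{cl:cell} holds for all $m$ cells of this block, and we assume that
it does. For $A\subseteq[r]$ define a query $(S_A,T_A)$ as follows.
\begin{itemize}
\item For every $g\in A$, the clouds of $C_g$ in the selected unit are free. So
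are the rows $U_x$, and their twins, in the cells $i\in I_g$ of the selected
block.
\item Each other cloud of the selected unit has one half in $S_A$ and one half
in $T_A$. All other twins of this unit are in $S_A$.
\item A column vertex $(v,\sigma)$ of the selected block is in $S_A$ if
$\sigma y_v=1$.
\item All remaining vertices are in $T_A$.
\end{itemize}
The free vertices induce one connected component for each $g\in A$. Let $f(g)$
be the sum of $f_u$ over the rows of that component.

\begin{claim}\label{cl:value}
$\lambda_G(S_A,T_A)=\frac12\big(w_G(S_A)+w_G(V\setminus T_A)\big)
 -\frac12\sum_{g\in A}|f(g)|$, and some minimum feasible cut splits no free
component.
\end{claim}
\begin{proof}
For a free row $u$, the number of its neighbors in $S_A$ minus the number in
$T_A$ is $f_u$. For any other free vertex this difference is zero, because
assigned clouds are split evenly and each assigned row is opposite to its twin.
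Hence, for a feasible $X$, writing $\sigma_u=1$ if $u\in X$ and $\sigma_u=-1$
otherwise,
\[
  w_G(X)=\tfrac12\big(w_G(S_A)+w_G(V\setminus T_A)\big)
  -\tfrac12\sum_{\text{free rows }u}\sigma_uf_u
  +\#\{\text{cut edges between free vertices}\}.
\]
It suffices to show that each component can be moved entirely to one side
without increasing $w_G(X)$. Moving a row increases the middle term by at most
$F$. Suppose that one side contains at least half of every cloud of the
component, and move the component to that side. Each row that moves had at
least $a/2\ge F$ cut edges to its cloud, and these pay for it. If there is no
such side, then two adjacent clouds have at least half of their vertices on
opposite sides. The at least $a^2/4\ge\ell tF$ cut edges between them pay for
moving all rows.
\end{proof}

A feasible cut can contain only the $\tO(mtd)$ row--column edges of the
selected block, and the $\tO(ma^2+kmta)$ edges that touch clouds of the
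selected unit. Its value is therefore $\tO(d^2)$. The three cut values in
Claim~\ref{cl:value} are all answers to queries, so Bob can estimate
$\sum_{g\in A}|f(g)|$ within $\tO(\eps d^2)$. He does this for
$A=\{g:\omega_g=1\}$ and for its complement, and outputs the sign of the
difference. With probability $0.94$ all six answers are correct, and then by
Claim~\ref{cl:cell} the difference equals
\begin{equation}\label{eq:signal}
  b\cdot\tfrac K2\sqrt{td}\,\sum_{g\in[r]}\chi_g\Big|\sum_{i\in I_g}Z^j_i\Big|
  \ \pm\ mL\sqrt{td}\ \pm\ \tO(\eps d^2).
\end{equation}

To evaluate the sum, let $z_1,\dots,z_\ell$ be uniform signs and let
$R:=z_3+\dots+z_\ell$, which is even. Given $R$, the expectation of
$z_1z_2|R+z_1+z_2|$ is $(|R+2|+|R-2|-2|R|)/4$, which is $1$ if $R=0$ and $0$
otherwise. When $R=0$ we have $z_3\cdots z_\ell=1$, because
$\ell\equiv2\pmod4$. So the $r$ summands in \eqref{eq:signal}, which are
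independent, have mean $\Pr[R=0]=\Theta(1/\sqrt\ell)$ and variance at most
$\ell$. By Chebyshev's inequality their sum is $\Omega(r/\sqrt\ell)$ with
probability $1-o(1)$. The first term of \eqref{eq:signal} then has sign $b$ and
magnitude $\Omega(mL^{3/2}\sqrt{td})$. Since $m\sqrt{td}=d^2/\sqrt{td}$, it
dominates both error terms when $C$ and $d$ are large enough. Bob thus succeeds
with probability at least $3/4$, and Theorem~\ref{thm:CC} together with
\eqref{eq:Jm} proves Lemma~\ref{lem:param}.

\subsection{The communication lower bound}\label{sec:CC}

Theorem~\ref{thm:CC} is an indexed version of the problem in
\cite{GKK07,VY11}. For sets of logarithmic size it has a short proof by the
collision argument behind the leftover hash lemma.

\begin{proof}[Proof of Theorem~\ref{thm:CC}]
We may fix the coins of the protocol. Suppose that the message $\Pi$ has at
most $Jm/100$ bits. The strings are independent, so
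$H(Z^j\mid\Pi,j)\ge0.99m$. Let $P$ be the distribution of $Z^j$ given
$(\Pi,j)$, and call $z$ \emph{likely} if $P(z)>2^{-15m/16}$. There are fewer
than $2^{15m/16}$ likely strings. If $\delta$ is the overall probability that
$Z^j$ is likely, then $H(Z^j\mid\Pi,j)\le1+m-\delta m/16$, and so
$\delta\le0.16+o(1)$.

Let $P'$ be the restriction of $P$ to the strings that are not likely, and let
$\mu\le1$ be its total mass. Write $\chi(z)$ for the vector of products of $z$
over $I_1,\dots,I_r$. Consider $z,z'$ that differ on a set $\Delta$ with
$m/4\le|\Delta|\le3m/4$. Given the earlier sets, generate $I_g$ by drawing
$\ell$ disjoint pairs of unused elements and keeping a random element of each
pair. At all times, both $\Delta$ and its complement have at least
$m/4-m/16-2\ell\ge m/8$ available elements. Each pair therefore has exactly one
element in $\Delta$ with conditional probability at least $1/8$, and one such
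pair makes the parity of $|I_g\cap\Delta|$ uniform. As $(7/8)^\ell\le m^{-2}$,
\[
  \Pr[\chi(z)=\chi(z')]\le2^{-r}(1+m^{-2})^r\le2^{-r}(1+2/m).
\]
By Hoeffding's inequality, all other pairs $(z,z')$ have total
$P'\times P'$ mass at most $2e^{-m/8}2^{m/16}$. Let $\chi(P')$ be the image
measure and let $U$ be uniform on $\{\pm1\}^r$. By Cauchy--Schwarz, with
expectation over the sets,
\[
  \EX\|\chi(P')-\mu U\|_1^2\le2^r\,\EX\|\chi(P')\|_2^2-\mu^2
  \le2/m+2(2/e)^{m/8}=o(1).
\]
Thus, replacing $\chi(Z^j)$ by an independent uniform vector changes its joint
distribution with $(\Pi,j,I_1,\dots,I_r,b)$ by at most $\delta+o(1)$ in total
variation. After this replacement Bob's view is independent of $b$. His success
probability is therefore at most $1/2+0.16+o(1)<3/4$.
\end{proof}

\subsection{Weighted graphs, and reporting a cut}

In both proofs take $t=2$, and let $d$ be the largest power of two with
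$d\log^{C'}d\le\min\{\eps^{-2},n\}$, for a large constant $C'$. If
$\min\{\eps^{-2},n\}$ is bounded by a constant, only the bound $\Omega(n)$ is
needed. For Theorem~\ref{thm:weightedLB} it was noted above. For
Theorem~\ref{thm:searchLB}, use disjoint triples $u,v,v'$ in which $u$ is
adjacent to exactly one of $v,v'$, and query $(\{v\},\{v'\})$.

\begin{proof}[Proof of Theorem~\ref{thm:weightedLB}]
Repeat the reduction with $k=1$, merge each half of each cloud into one vertex,
and turn parallel edges into weights. Bob's queries have optimal cuts that
split no half of a cloud, by Claim~\ref{cl:value}, so their answers do not
change. A unit now has $\tO(d)\le n$ vertices and weights at most
$a^2=\tO(d)\le n$, and it stores $d^2/2$ signs. Hence \eqref{eq:Jm} still
holds.
\end{proof}

The last proof is close to the decoding arguments of \cite{AKW14,LNSiW26}. We
include it for comparison with our upper bound.

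\begin{proof}[Proof of Theorem~\ref{thm:searchLB}]
Let $G$ be a disjoint union of blocks, without routers or twins, so that again
\eqref{eq:Jm} holds. Bob assigns the columns of the selected block as before,
leaves the single row in $U_x$ of each of its cells free, and puts everything
else in $T$. The $m=d/2$ free rows are pairwise nonadjacent. By
Claim~\ref{cl:cell}, with probability $1-o(1)$ the optimal side of the row in
each cell $i$ is given by $Z^j_i$, and misplacing the row costs at least
$\sqrt d$. The optimum is $\tO(d^2)$, so a $(1+\eps)$-approximate cut misplaces
at most $m/100$ rows. Bob thus recovers a uniformly random one of Alice's $Jm$
signs with probability at least $0.65$. By the indexing lower bound this
requires $\Omega(Jm)$ bits.
\end{proof}

\section{Sketching Algorithm for Simple Graphs}

\begin{theorem}\label{thm:upper}
Simple $n$-vertex graphs have an $\eps$-sketch of size $\tO(nD(n,\eps))$.
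\end{theorem}

Here $\tO(\cdot)$ hides powers of $\log n$, and we may assume that $n$ is
large. A cut sparsifier gives size $\tO(n/\eps^2)$, and the adjacency matrix
gives size $n^2$. We show that for every $s\in[n^{2/3},n]$ there is a sketch of
size $\tO(ns)$ that estimates $\lambda:=\lambda_G(S,T)$ within additive error
$\tO(\calE)$, where
\[
  \calE:=\lambda\sqrt n/s^{5/4}.
\]
For $\eps\le n^{-1/3}$, the theorem follows by taking
$s=n^{2/5}\eps^{-4/5}\log^{O(1)}n$, or the adjacency matrix if this exceeds
$n$. Put $\tau:=\sqrt n/s^{3/4}\in[s^{-1/4},1]$ and
$\eta:=C_0\sqrt{(\log n)/s}$ for a large constant $C_0$. Then
\begin{equation}\label{eq:params}
  \frac\lambda s\le\frac\lambda{s\tau}\le\calE
  =\frac{\tau\lambda}{\sqrt s}=\frac{n\lambda}{s^2\tau}
  =\sqrt{\frac n{\sqrt s}}\cdot\frac\lambda s .
\end{equation}

Let $d_v$ be the degree of $v$ in $G$ and let $\vol(Z):=\sum_{v\in Z}d_v$. Call
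$v$ \emph{heavy} if $d_v>s$, and \emph{light} otherwise. For a weighted graph
$F$ on $V$, let $A_F$ and $L_F$ be its adjacency and Laplacian matrices. Write
$e_F(Z)$ for the weight inside $Z$, $w_F(Z,Z')$ for the weight between disjoint
sets, and $d_F(v,Z)$ for the weight from $v$ to $Z$. The \emph{bias} of $v$
towards $X$ is
\[
  b^F_v(X):=d_F(v,X)-d_F(v,V\setminus X).
\]
We use Bernstein's inequality in Freedman's form \cite{Fre75}. If a martingale
has increments bounded by $a$ and total conditional variance at most $\nu$,
then for every $N\ge1$ it ends within $O(\sqrt{\nu N}+aN)$ of its mean, except
with probability $e^{-N}$.

\subsection{Construction}

\paragraph{Sketching Algorithm.}
We apply the sparse-cut decomposition of \cite{AKW14} at several scales. Let
$\calK=\{s,2s,4s,\dots\}$, ending at the first value that is at least $n$. For
$k\in\calK$ start with the single cluster $V$, and split a cluster $P$ whenever
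it has a subset $Z$ with $|Z|\le|P|/2$ and $w_G(Z,P\setminus Z)<k|Z|$. Let
$\calP_k$ be the resulting partition. Charging each split to its smaller side
shows that at most $kn\log_2n$ edges cross $\calP_k$. For the largest $k$ all
clusters are singletons. By the stopping rule, every $X\subseteq V$ satisfies
\begin{equation}\label{eq:expand}
  \sum_{P\in\calP_k}\min\{|P\cap X|,|P\setminus X|\}\le w_G(X)/k .
\end{equation}
The sketch stores the degrees, the partitions, and three independent samples.
All choices within a sample are also independent.
\begin{enumerate}
\item \emph{A sparsifier $H$.} Let $R_e$ be the effective resistance of edge
$e$, and let $q_e$ be $\min\{1,sR_e\}$ rounded up to a power of two. Keep $e$
with probability $q_e$, and give it weight $1/q_e$.
\item \emph{A vertex sample.} For heavy $v$, let $\kappa_v$ be the least
$k\in\calK$ such that at least $d_v/4$ edges of $v$ cross $\calP_k$. Store
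$\kappa_v$, and with probability $p_v:=s/\kappa_v$ store all neighbors of $v$.
Let $\xi_v$ be the indicator of this event.
\item \emph{An edge sample.} The \emph{level} of an edge is the least
$k\in\calK$ for which it crosses $\calP_k$. Store the degree of every vertex in
every level, and keep each edge of level $k$ with probability $s/k$.
\end{enumerate}
An edge $e$ at $v$ has $R_e\ge1/d_v$. So $H$ agrees with $G$ on all edges at
light vertices, and its weights at a heavy vertex $v$ are at most $d_v/s$.

\paragraph{Estimation algorithm.}
Compute $\lambda_H:=\lambda_H(S,T)$, and output $0$ if it is zero. Call a
feasible cut $X$ \emph{plausible} if $w_H(X)\le(1+3\eta)\lambda_H$ and every
free heavy vertex $v$ satisfies
\[
  b^H_v(X)\ge-\eta d_v\ \text{ if }v\in X,\qquad
  b^H_v(X)\le\eta d_v\ \text{ if }v\notin X.
\]
For a family $\calC$ of feasible cuts, let $M(\calC)$ be the set of heavy
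vertices that belong to some but not all of its members. These vertices are
free. Partition the plausible cuts into classes as in
Lemma~\ref{lem:classes} below, and process each class $\calC$ as follows.

Fix $Y\in\calC$ and let $M:=M(\calC)$. Let $\calD$ be the set of vectors
$z\in\{0,1\}^V$ supported on $M$ and the free light vertices, and let
$Y\oplus z$ be the cut obtained from $Y$ by moving the support of $z$. All
these cuts are feasible, and they include all of $\calC$. Let $\sigma_v=1$ for
$v\in Y$ and $\sigma_v=-1$ otherwise. For $F\in\{G,H\}$,
\begin{equation}\label{eq:flip}
  w_F(Y\oplus z)=w_F(Y)+\sum_v\sigma_vb^F_v(Y)z_v
  -\sum_{u,v}\sigma_u\sigma_v(A_F)_{uv}z_uz_v .
\end{equation}
Define
\[
  \phi_v:=\sigma_vb^H_v(Y),\qquad B_{uv}:=\sigma_u\sigma_v(A_H)_{uv},\qquad
  \pi_v:=\tau\,d_H(v,M),\qquad h_v:=\sigma_vb^G_v(Y)-\phi_v .
\]
The estimator knows $\phi$, $B$ and $\pi$. The correction $h_v$ vanishes at
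light vertices and is known when $\xi_v=1$. We regard $h$ as a vector in
$\R^M$. For a guess $g\in\R^M$ of $h$ and a penalty coefficient $c\ge0$, let
\[
  Q_{g,c}(z):=\ip{\phi+c\pi,z}+\sum_{v\in M}g_vz_v-z^\top Bz,\qquad
  \opt(g,c):=\min_{z\in\calD}Q_{g,c}(z).
\]
The statistics that a guess has to reproduce are, for $z,z'\in\calD$,
\[
  \Psi_g(z,z',c):=\sum_{v\in M}\big(\min\{0,\beta_v+g_v\}-\min\{0,\beta_v\}\big),
  \qquad\text{where }\beta:=\phi+c\pi-B(z+z').
\]
Lemma~\ref{lem:sample} computes an estimate $\widehat\Psi$ of $\Psi_h$ from the
vertex sample. Let $E:=\lambda_H\sqrt n\,s^{-5/4}\log^{C_1}n$ for a large
constant $C_1$. By exhaustive search, find an integer vector $g\in[-3n,3n]^M$
such that
\begin{equation}\label{eq:fit}
  |\Psi_g(z,z',c)-\widehat\Psi(z,z',c)|\le\ip{\pi,z+z'}+E
  \qquad\text{for all }z,z'\in\calD\text{ and }c\in\{3,7\},
\end{equation}
and declare failure if there is none. The value of the class is
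$\hat w(Y)+\opt(g,5)$, where $\hat w(Y)$ is the estimate of $w_G(Y)$ from
Lemma~\ref{lem:onecut}. Output the least value of a class.

\subsection{Size and Correctness Guarantees}

Since $\sum_eR_e<n$, the expected number of edges in $H$ is $O(ns)$. The
vertices with $\kappa_v=k$ have total degree at most $8kn\log_2n$, and level
$k$ has at most $kn\log_2n$ edges. Both are sampled at rate $s/k$. The expected
size is therefore $\tO(ns)$ bits, and declaring failure at $100$ times this
bound makes it a worst-case bound.

Fix a query and a minimum feasible cut $X^*$ of $G$. We state five lemmas,
deduce the theorem from them, and then prove them.

\begin{lemma}\label{lem:H}
With probability $1-o(1)$ the following hold.
\begin{enumerate}
\item[(a)] $(1-\eta)L_G\preceq L_H\preceq(1+\eta)L_G$.
\item[(b)] $|b^H_v(X^*)-b^G_v(X^*)|\le\eta d_v$ for all $v$.
\item[(c)] For all $z\in\{0,\pm1\}^V$, if $Z$ is the set of heavy vertices in
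the support of $z$, then
$|z^\top(A_G-A_H)z|\le\tau e_H(Z)+\tO(\vol(Z)/(s\tau))$.
\end{enumerate}
\end{lemma}

From now on fix such an $H$. Then $\lambda_H\in(1\pm\eta)\lambda$, so we may
assume that $\lambda\ge1$. Moving a free vertex cannot improve $X^*$ in $G$,
and hence (a) and (b) imply that $X^*$ is plausible.

\begin{lemma}\label{lem:classes}
From $H$, the degrees and the query, one can partition the plausible cuts into
at most $e^N/n$ classes, where $N=\tO(n/\sqrt s)$ depends only on $n$ and $s$.
For every class $\calC$ and all $X,Y\in\calC$, the set $M=M(\calC)$ satisfies
\[
  |b^H_v(X)|\le d_v/10\ \text{ for }v\in M,\qquad\vol(M)=O(\lambda),\qquad
  \sum_{v\in M}d_H(v,X\sd Y)=O(\eta\lambda).
\]
\end{lemma}

\begin{lemma}\label{lem:onecut}
For each fixed $Y$, the edge sample gives an estimate $\hat w(Y)$ with
$|\hat w(Y)-w_G(Y)|=\tO(\sqrt N\,w_G(Y)/s)$, except with probability $e^{-N}$.
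\end{lemma}

\begin{lemma}\label{lem:sample}
For each class, the vertex sample gives a function $\widehat\Psi$ such that
$g=h$ satisfies \eqref{eq:fit}, except with probability $4e^{-N}$.
\end{lemma}

\begin{lemma}\label{lem:exchange}
For all $g,g'\in\R^M$, $c\ge0$ and $z\in\calD$, there is $z'\in\calD$ with
\[
  Q_{g',c}(z')-Q_{g,c}(z)\le\Psi_{g'}(z,z',c)-\Psi_g(z,z',c).
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
The classes do not depend on the vertex and edge samples. So with probability
$1-5/n$, Lemmas~\ref{lem:onecut} and~\ref{lem:sample} hold for all classes.
Consider one class. By \eqref{eq:params}, $\hat w(Y)=w_G(Y)\pm\tO(\calE)$. The
vector $h$ is integral and $|h_v|\le3d_v$, so the search finds some $g$. Since
both $g$ and $h$ satisfy \eqref{eq:fit}, we have
$|\Psi_g-\Psi_h|\le2\ip{\pi,z+z'}+2E$ for $c\in\{3,7\}$. Apply
Lemma~\ref{lem:exchange} from $g$ to $h$ with $c=3$, and from $h$ to $g$ with
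$c=7$. This gives
\begin{equation}\label{eq:sandwich}
  \opt(h,1)-2E\le\opt(g,5)\le\opt(h,9)+2E .
\end{equation}

For $z\in\calD$, the heavy part $Z$ of its support lies in $M$. So
$\tau e_H(Z)\le\ip{\pi,z}$ and $\vol(Z)=O(\lambda)$. By \eqref{eq:flip},
Lemma~\ref{lem:H}(c) and \eqref{eq:params},
\[
  |w_G(Y\oplus z)-w_G(Y)-Q_{h,0}(z)|\le\ip{\pi,z}+\tO(\calE).
\]
Every class therefore has $w_G(Y)+\opt(h,1)\ge\lambda-\tO(\calE)$. In the class
of $X^*$, write $X^*=Y\oplus z^*$. Then
$\ip{\pi,z^*}=\tau\sum_{v\in M}d_H(v,X^*\sd Y)=O(\tau\eta\lambda)=\tO(\calE)$,
so this class has $w_G(Y)+\opt(h,9)\le\lambda+\tO(\calE)$. By
\eqref{eq:sandwich}, the output is $\lambda\pm\tO(\calE)$. The total failure
probability is at most $0.01+o(1)$.
\end{proof}

\subsection{The sparsifier and the classes}

\begin{proof}[Proof of Lemma~\ref{lem:H}]
Part (a) is the theorem of Spielman and Srivastava \cite{SS11}, in the form for
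independent sampling with $q_e\ge\min\{1,sR_e\}$ that follows from the matrix
Chernoff bound \cite{Tro12}. In (b), a light vertex has no error. At a heavy
vertex the error is a sum of independent centered terms bounded by $d_v/s$,
with variance at most $d_v^2/s$, and Bernstein's inequality applies.

In (c), only edges between heavy vertices contribute. For $k\in\calK$ let $E_k$
be the set of edges whose smaller endpoint degree lies in $(k,2k]$. Their
weights in $H$ are at most $2k/s$. Their contribution depends only on the
restriction of $z$ to vertices of degree above $k$. This restriction has
support of some size $i\le\vol(Z)/k$, and for each $i$ there are at most
$(2n)^i$ possible restrictions. Let $e_k$ be the number of edges of $E_k$
inside $Z$. By Bernstein's inequality and a union bound, for all $z$ and $k$
the contribution is at most
\[
  O\Big(\sqrt{e_k\cdot\tfrac ks\,i\log n}+\tfrac ks\,i\log n\Big)
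  \le\tfrac\tau2e_k+O\Big(\frac{\vol(Z)\log n}{s\tau}\Big)
\]
in absolute value. Summing over $k$ gives (c) with $\frac\tau2e_G(Z)$ in place
of $\tau e_H(Z)$. The same inequality for the indicator of $Z$ gives
$e_G(Z)\le2e_H(Z)+\tO(\vol(Z)/(s\tau))$, and (c) follows.
\end{proof}

In the rest of this subsection, cut values and biases refer to $H$. The
structure behind Lemma~\ref{lem:classes} is that vertices that are nearly
unbiased in two good cuts see little of their difference.

\begin{claim}\label{cl:pairs}
Let $X,Y$ be feasible cuts of value at most $\lambda_H+\gamma$. Let $M$ be a
set of free vertices with $\sum_{v\in M}|b_v(X)|\le\gamma$ and
$\sum_{v\in M}|b_v(Y)|\le\gamma$. Then
$\sum_{v\in M}d_H(v,X\sd Y)\le14\gamma$.
\end{claim}
\begin{proof}
We have $w_H(X\setminus M)=w_H(X)+\sum_{v\in M\cap X}b_v(X)-2e_H(M\cap X)$, and
this is at least $\lambda_H$. So $w_H(X\setminus M)\le\lambda_H+2\gamma$ and
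$e_H(M\cap X)\le\gamma$. In the same way $w_H(X\cup M)\le\lambda_H+2\gamma$ and
$e_H(M\setminus X)\le\gamma$, and likewise for $Y$. The union and intersection
of feasible cuts $U,U'$ are feasible, so
\begin{align}
  2w_H(U\setminus U',U'\setminus U)
  &=w_H(U)+w_H(U')-w_H(U\cap U')-w_H(U\cup U')\notag\\
  &\le w_H(U)+w_H(U')-2\lambda_H.\label{eq:submod}
\end{align}
Taking $U=X\setminus M$ and $U'=Y\cup M$ shows that the weight between $M$ and
$(X\setminus Y)\setminus M$ is at most $2\gamma$. The same holds with $X$ and
$Y$ exchanged.

It remains to count the edges inside $M$ that touch $X\sd Y$. Those not cut by
$X$ weigh at most $2\gamma$, and so do those not cut by $Y$. The others join
$X\setminus Y$ to $Y\setminus X$, and weigh at most $\gamma$ by
\eqref{eq:submod}. Each of these edges is counted at most twice, so the total
is at most $4\gamma+2\cdot5\gamma$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:classes}]
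Let $\theta:=1/200$ and $q:=C_2(\log n)/(\eta s)=\tO(1/\sqrt s)$, for a large
constant $C_2$. Every $Z\subseteq V$ has a \emph{fingerprint}
$R(Z)\subseteq Z$ of size at most $2qn$ such that
\[
  |d_H(v,R(Z))/q-d_H(v,Z)|\le\theta\,d_H(v,Z)+\eta d_v
  \qquad\text{for all heavy }v.
\]
Indeed, sampling $Z$ at rate $q$ works with positive probability by Bernstein's
inequality, since each term is at most $d_v/(sq)=\eta d_v/(C_2\log n)$. Fix a
fingerprint for each $Z$. If $R(Z)=R(Z')$, then
$|d_H(v,Z)-d_H(v,Z')|\le3\theta\,d_H(v,Z)+3\eta d_v$ for all heavy $v$.

Start with all plausible cuts in one class, and refine in rounds. To refine
$\calC$, choose $Y\in\calC$ and group the cuts $X\in\calC$ by the pair
$(R(X\setminus Y),R(Y\setminus X))$. This creates $\exp(O(qn\log n))$
subclasses. Since
$b_v(X)=b_v(Y)+2d_H(v,X\setminus Y)-2d_H(v,Y\setminus X)$, any $X,X'$ in the
same subclass $\calC'$ satisfy
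\[
  |b_v(X)-b_v(X')|\le6\theta\,d_H(v,X\sd Y)+12\eta d_v
  \qquad\text{for all heavy }v.
\]
For $v\in M(\calC')$, choose $X'$ that disagrees with $X$ at $v$. By
plausibility, one of the two biases is at least $-\eta d_v$ and the other is at
most $\eta d_v$. Hence
\begin{equation}\label{eq:bias}
  |b_v(X)|\le6\theta\,d_H(v,X\sd Y)+13\eta d_v
  \qquad\text{for all }X\in\calC',\ v\in M(\calC').
\end{equation}
As $d_H(v,V)\in(1\pm\eta)d_v$, the right side is at most $d_v/10$. So $X$ cuts
weight at least $0.4d_v$ at each such $v$, and
$\vol(M(\calC'))\le5w_H(X)=O(\lambda)$. The first two properties thus hold
after every round.

For the third, let
$\Phi(\calC):=\max_{X,X'\in\calC}\sum_{v\in M(\calC)}d_H(v,X\sd X')$. Summing
\eqref{eq:bias} over $M(\calC')\subseteq M(\calC)$ shows that
Claim~\ref{cl:pairs} applies to any two members of $\calC'$, with
$\gamma=6\theta\,\Phi(\calC)+O(\eta\lambda)$. Therefore
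\[
  \Phi(\calC')\le84\theta\,\Phi(\calC)+O(\eta\lambda)
  \le\Phi(\calC)/2+O(\eta\lambda).
\]
Initially $\Phi\le2n^2$, so after $O(\log n)$ rounds every class has
$\Phi=O(\eta\lambda)$. The number of classes is then
$\exp(O(qn\log^2n))=\exp(\tO(n/\sqrt s))$.
\end{proof}

\subsection{Estimating the value of a class}

\begin{proof}[Proof of Lemma~\ref{lem:onecut}]
We use the estimator of \cite{AKW14} in each level. Write $w=w_G(Y)$. All edges
of level $s$ are stored. Edges of level $k>s$ lie inside clusters of
$\calP_{k/2}$. Let $Y_k$ be the union, over these clusters $P$, of the smaller
of $P\cap Y$ and $P\setminus Y$. By \eqref{eq:expand}, $|Y_k|\le2w/k$. The
number of level-$k$ edges cut by $Y$ is the sum of the level-$k$ degrees over
$Y_k$, which is known, minus twice the number of level-$k$ edges inside $Y_k$.
The latter number is at most $|Y_k|^2$, because $G$ is simple.

If $|Y_k|\le\sqrt N$, estimate this number by zero, with error at most
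$2\sqrt Nw/s$. Otherwise $k\le2w/\sqrt N$, and we use $k/s$ times the number of
sampled level-$k$ edges inside $Y_k$. Except with probability $e^{-2N}$, the
error is
\[
  O\big(|Y_k|\sqrt{Nk/s}+Nk/s\big)=O(\sqrt N\,w/s).
\]
Now sum over the $O(\log n)$ levels, noting that $e^N\ge n$.
\end{proof}

For the next proof we need the contraction principle with an offset
\cite[Theorem 7]{MZ03}. Let $\rho_v$ be independent uniform signs, and let
$o,f_v,f'_v$ be real functions on a finite set such that
$|f_v(x)-f_v(y)|\le|f'_v(x)-f'_v(y)|$ for all $v,x,y$. Then
\begin{equation}\label{eq:contract}
  \EX\max_x\Big[o(x)+\sum_v\rho_vf_v(x)\Big]
  \le\EX\max_x\Big[o(x)+\sum_v\rho_vf'_v(x)\Big].
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:sample}]
We first bound $h$. Since $b^F_v(Y)=d_F(v,V)\sigma_v-(L_F\sigma)_v$, we have
$|h_v|\le\eta d_v+|y_v|$, where $y:=(L_G-L_H)\sigma$. By
Lemma~\ref{lem:H}(a), every $x\in\R^V$ satisfies
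\[
  \ip{x,y}^2\le\eta^2\,(x^\top L_Gx)(\sigma^\top L_G\sigma)
  \le8\eta^2w_G(Y)\sum_vd_vx_v^2 .
\]
Take $x_v=y_v/d_v$ on $M$ and $x_v=0$ elsewhere. Using $w_G(Y)\le2\lambda_H$
and $\vol(M)=O(\lambda)$, we obtain
\begin{equation}\label{eq:h}
  \sum_{v\in M}h_v^2/d_v=O(\eta^2\lambda)=\tO(\lambda/s).
\end{equation}

Split $M$ into three sets, all known to the estimator:
\[
  M_1:=\{v:p_v=1\},\qquad M_2:=\{v:p_v<1,\ d_v/p_v\le30\lambda_H/s\},\qquad
  M_3:=M\setminus(M_1\cup M_2).
\]
Suppose that $v\in M$ has $p_v<1$ and $|h_v|\le d_v/10$. Then
$|b^G_v(Y)|\le d_v/5$, so $v$ has at least $0.4d_v$ neighbors on each side of
$Y$. Fewer than $d_v/4$ of its neighbors lie outside its cluster in
$\calP_{\kappa_v/2}$. That cluster therefore has at least $0.15d_v$ vertices on
each side; here we use again that $G$ is simple. Now \eqref{eq:expand} gives
$\kappa_vd_v\le30\lambda_H$, that is, $v\in M_2$. So every $v\in M_3$ has
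$|h_v|>d_v/10$, and \eqref{eq:h} implies
\begin{equation}\label{eq:M23}
  \sum_{v\in M_3}|h_v|=\tO(\lambda/s),\qquad
  \sum_{v\in M_2}h_v^2/p_v=\tO(\lambda^2/s^2).
\end{equation}

The function $\psi_v(x):=\min\{0,x+h_v\}-\min\{0,x\}$ is $1$-Lipschitz and
bounded in absolute value by $|h_v|$, and
$\Psi_h=\sum_{v\in M}\psi_v(\beta_v)$. Put $\alpha:=\lambda_H/(s\sqrt N)$, let
$\bar\psi_v$ be $\psi_v$ truncated to $[-p_v\alpha,p_v\alpha]$, and define
\[
  \widehat\Psi(z,z',c):=\sum_{v\in M_1}\psi_v(\beta_v)
  +\sum_{v\in M_2}\frac{\xi_v}{p_v}\,\bar\psi_v(\beta_v).
\]
This uses $h_v$ only when $\xi_v=1$. Truncation changes $\psi_v$ by at most
$h_v^2/(p_v\alpha)$. By \eqref{eq:M23} and \eqref{eq:params}, truncating on
$M_2$ and omitting $M_3$ together cost $\tO(\sqrt N\lambda/s)=\tO(\calE)$. It
remains to show, for each $c\in\{3,7\}$ and each choice of sign, that
\[
  \Gamma:=\max_{z,z'\in\calD}\Big[\pm\sum_{v\in M_2}
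  \Big(\frac{\xi_v}{p_v}-1\Big)\bar\psi_v(\beta_v)-\ip{\pi,z+z'}\Big]
\]
is at most $\tO(\calE)$, except with probability $e^{-N}$.

Let $\xi'$ be an independent copy of $\xi$. By Jensen's inequality, replacing
$\xi_v/p_v-1$ by $(\xi_v-\xi'_v)/p_v$ does not decrease $\EX\Gamma$. The new
coefficients are distributed as $\rho_v|\xi_v-\xi'_v|/p_v$. Conditioned on
$\xi$ and $\xi'$, inequality \eqref{eq:contract} lets us replace
$\pm\bar\psi_v(\beta_v)$ by $(B(z+z'))_v$. The expression is then linear in $z$
and $z'$, so
\[
  \EX\Gamma\le2\sum_{u\in V}\EX\max\{0,\zeta_u-\pi_u\},\qquad\text{where }
  \zeta_u:=\sum_{v\in M_2}\rho_v\frac{|\xi_v-\xi'_v|}{p_v}B_{uv}.
\]
Since $|B_{uv}|\le d_v/s$, the definition of $M_2$ gives
\[
  \EX\zeta_u^2\le2\sum_{v\in M_2}\frac{B_{uv}^2}{p_v}
  \le\frac{60\lambda_H}{s^2}\,d_H(u,M)=\frac{60\lambda_H}{s^2\tau}\,\pi_u .
\]
If $\pi_u=0$ then $\zeta_u=0$, and otherwise
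$\max\{0,\zeta_u-\pi_u\}\le\zeta_u^2/(4\pi_u)$. Hence
$\EX\Gamma\le30n\lambda_H/(s^2\tau)=O(\calE)$.

Finally, changing $\xi_v$ changes $\Gamma$ by at most
$\min\{\alpha,|h_v|/p_v\}$. So in the martingale that reveals the $\xi_v$ one
at a time, the increment at $v$ is bounded by $\alpha$ and has conditional
variance at most $h_v^2/p_v$. By Freedman's inequality and \eqref{eq:M23},
except with probability $e^{-N}$,
\[
  \Gamma\le\EX\Gamma+\tO(\sqrt N\lambda/s)+O(N\alpha)\le\tO(\calE).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:exchange}]
Among the vectors in $\calD$ that agree with $z$ outside $M$, let $z'$ minimize
\[
  \ip{\phi+c\pi-Bz,\,z'}+\sum_{v\in M}g'_vz'_v-\tfrac12z'^\top Bz' .
\]
The diagonal of $B$ is zero. So with the other coordinates fixed, this
expression is affine in $z'_v$, with coefficient $\beta_v+g'_v$, where
$\beta=\phi+c\pi-B(z+z')$. By minimality,
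$z'_v(\beta_v+g'_v)=\min\{0,\beta_v+g'_v\}$ for all $v\in M$. On the other
hand, $z_v(\beta_v+g_v)\ge\min\{0,\beta_v+g_v\}$. Since $B$ is symmetric,
$z'^\top Bz'-z^\top Bz=(z'-z)^\top B(z+z')$, and therefore
\begin{align*}
  Q_{g',c}(z')-Q_{g,c}(z)
  &=\sum_{v\in M}\big(z'_v(\beta_v+g'_v)-z_v(\beta_v+g_v)\big)\\
  &\le\Psi_{g'}(z,z',c)-\Psi_g(z,z',c).\qedhere
\end{align*}
\end{proof}

\end{document}
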